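# The Price of Bypassing Negative Sampling: A Superpolynomial Lower Bound for Dimension Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Skip-gram embeddings attract similar nodes and repel randomly sampled ones. Liu, Seshadri, Eliassi-Rad and Ugander proposed replacing the sampled repulsion with a penalty on the means of the embedding dimensions, and self-supervised learning offers many richer regularizers of the same kind. We prove that no such regularizer of polynomial size can replace negative sampling on all graphs.

Take any normalized objective that depends on $d^{\,o(\log d/(\log\log d)^2)}$ averages over nodes or positive pairs. The averaged functions, the way they are combined, and the embedding space are arbitrary. We construct a graph that skip-gram, with one negative per positive pair and one scalar offset, embeds almost perfectly in $d$ dimensions. On the same graph, the objective is nearly minimized by an embedding from which edges can be predicted barely better than by chance. If the objective is skip-gram attraction plus a regularizer, then every one of its minimizers has essentially trivial skip-gram loss. For continuous objectives on compact domains, the graph can be taken sparse and unweighted. Exponentially many statistics suffice for bounded embeddings, and a general quasi-polynomial replacement would imply new rigidity bounds for Hadamard matrices.

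## 1 Introduction

Graph embedding methods such as LINE [16] and node2vec [10] balance two forces. Attraction acts on observed pairs of nodes, and repulsion keeps all other pairs from becoming similar as well. Skip-gram negative sampling (SGNS) [13] implements repulsion by drawing random pairs and lowering their scores.

Liu et al. [12] asked whether those random pairs are needed. They showed that near collapse, skip-gram repulsion approximates a penalty on the dimension means, and they found that this penalty works well on several benchmarks. Their proposal builds on a duality in self-supervised learning: when repulsion is quadratic, contrasting samples is equivalent to regularizing the covariance of the dimensions [9].

These results suggest a general program. Where the mean is too crude, one could add the covariance, then higher moments, then tests on one-dimensional projections. One could also change the attraction or enlarge the embedding. Does this program end in a regularizer of reasonable size that succeeds whenever negative sampling does?

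A counterexample for one regularizer cannot settle the question, because a richer one may repair it. Nor is it enough to show that repulsion is hard to approximate at every embedding. A regularizer only has to guide training to one good embedding, and that embedding might be easy to recognize.

We answer the question negatively for all objectives of polynomial size at once. The proof uses a graph whose edges are defined by parities. A low-dimensional dot product computes these parities on nearly all pairs, so skip-gram can fit the graph. The graph also contains many near-cliques, and averages over a random near-clique are very close to averages over the whole graph. A short list of statistics therefore cannot distinguish an embedding that separates edges from random pairs from one in which almost every pair looks like an edge. One negative sample usually can.

Our contributions are the following.

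1. In Section 3, we define negative-free objectives and show that replacing SGNS in dimension $d$ requires $d^{\,\Omega(\log d/(\log\log d)^2)}$ statistics (Theorem 3.3). Below this size, the gap in skip-gram loss covers almost the whole range from perfect to trivial.
2. In Section 4, we construct the hard graphs. The main step matches an arbitrary list of statistics exactly, using a graph with almost no structure.
3. In Section 5, we show that exponentially many statistics suffice for bounded embeddings, and we relate the remaining gap to matrix rigidity.

## 2 Related Works

### 2.1 Dualities Between Contrast and Regularization

Garrido et al. [9] established the duality for quadratic repulsion, which includes the repulsion in the spectral contrastive loss [11]. Balestriero and LeCun [2] related both families of methods to spectral embeddings. Dimension regularizers in use include VICReg [4], Barlow Twins [18], whitening [5] and SIGReg [3].

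The starting point for our work is the extension to skip-gram by Liu et al. [12]. Their approximation concerns embeddings near collapse and is compatible with our result. Zhao et al. [19] study when Gaussian regularizers control the excess InfoNCE loss, and identify a spectral condition that moment matching does not satisfy.

### 2.2 Failures of Non-contrastive Objectives

Pokle et al. [14] exhibit bad, non-collapsed global minima of a particular non-contrastive loss in a sparse coding model where the contrastive loss succeeds. Xu [17] gives global counterexamples for Gaussian-regularized predictive objectives.

The closest work is [20]. For specific prediction losses and any regularizer on the marginal law, it shows that minimizers encode only a background variable, by comparing each code with a background code of the same law. We also use a substitute embedding that the regularizer cannot detect. Our substitute, however, carries almost no information about the positive pairs themselves. Our attraction term is arbitrary, and skip-gram succeeds on the same graph. To our knowledge, no superpolynomial lower bound on the size of a replacement for negative sampling was known.

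### 2.3 Matrix Rigidity and Statistical Queries

Alman and Williams [1] showed that the Walsh–Hadamard matrix agrees with a low-rank matrix on most entries, by interpolating parity on the typical values of an inner product. We use their idea and include the calculation.

Hiding a planted structure from averages is standard in statistical query lower bounds [7], and Feldman and Ghazi [6] separate queries on one sample from queries on several. Those models allow errors in the answers. We need exact agreement on unbounded statistics, and the embedding may be chosen with full knowledge of the graph. Our last step is a potential argument of the kind used for regularity lemmas [8].

## 3 From Dimension Statistics to a Lower Bound

Table 1 lists our notation. All proofs are in Appendix A.

| Symbol | Meaning |
|---|---|
| $G=(V,p)$ | graph with nodes $V$ and positive-pair distribution $p$ |
| $\pi$, $q=\pi\otimes\pi$ | node marginal of $p$, and negative-pair distribution |
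| $X_i$, $z_{ij}$ | embedding of node $i$, and score of the pair $(i,j)$ |
| $\ell(z)$ | $\log(1+e^{-z})$ |
| $d$ | dimension available to skip-gram |
| $M$ | size of a negative-free objective |
| $\mu(f)$ | $\sum_e\mu(e)f(e)$, for a measure $\mu$ |

*Table 1: Notation.*

A graph is a finite set $V$ with a symmetric probability distribution $p$ on $V\times V$. For an unweighted graph, $p$ is uniform on the oriented edges. With one negative per positive pair, the expected SGNS loss is

$$
L_G(X)=P_G(X)+N_G(X),\qquad P_G(X)=\mathbb E_p\,\ell(z_{ij}),\qquad N_G(X)=\mathbb E_q\,\ell(-z_{ij}). \tag{1}
$$

Unless stated otherwise, the score is $z_{ij}=X_i^TX_j-\beta$, where $\beta$ is one trained scalar. This is a special case of the usual model with separate source and context vectors, in dimension $d+1$. The best constant score has loss $2\log 2$.

**Definition 3.1 (Advantage).** The advantage $\operatorname{adv}_G(X)$ is the total variation distance between the laws of $(X_i,X_j)$ under $p$ and under $q$.

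Any link predictor built on $X$ has AUC at most $\frac12+\operatorname{adv}_G(X)$. Since $\ell(z)+\ell(-z)\ge2\log2$, we also have

$$
L_G(X)\ge(1-\operatorname{adv}_G(X))\,2\log2. \tag{2}
$$

### 3.1 Negative-Free Objectives

**Definition 3.2 (Negative-free objective).** Let embeddings take values in an arbitrary set $\mathcal X$. A negative-free objective of size $M\ge1$ has the form

$$
F_G(X)=\rho\big(\mathbb E_p\,\Phi(X_i,X_j),\ \mathbb E_p\,\Psi(X_i,X_j)\big)\in[0,\infty].
$$

Here $\Phi:\mathcal X^2\to\mathbb R^M$ is arbitrary, and $\Psi$ maps $\mathcal X^2$ into the unit ball of a Hilbert space. The function $\rho$ is arbitrary in its first argument and satisfies $\rho(x,y)\le\rho(x,y')+M\|y-y'\|$.

The functions $\Phi,\Psi,\rho$ do not depend on the graph. They may depend on trained parameters, such as $\beta$ or the weights of a projection head, which we regard as part of $X$. Node averages are included, because a function may ignore its second argument.

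The *baseline* of $F$ is the infimum of $F_G(X)$ over all embeddings of all graphs with $p=q$. It is the best value attainable without any graph structure, and it is at most the value of any constant embedding. Bounding the baseline fixes the scale of the objective.

We call $F$ a *regularized attraction* if $F_G(X)=P_G(X)+R$, where $R$ depends only on the trained parameters and on the law of $X_i$ for $i\sim\pi$. Its score may be any real function of $(X_i,X_j)$ and the parameters, and we evaluate its embeddings in (1) with that score.

**Examples.**

- The objective $P_G(X)+\lambda\|\mathbb E_\pi X_i\|^2$ behind the method of Liu et al. is a regularized attraction of size $d+1$. Its baseline is at most $\log2$ for every $\lambda\ge0$.
- VICReg, Barlow Twins and whitening have size $O(d^2)$. Their baselines are bounded when their weights are fixed and the loss is averaged over dimensions.
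- Any function of the moments of order at most $j$ has size $d^{O(j)}$.
- The statistic $\Psi$ allows infinitely many bounded features. It covers maximum mean discrepancy penalties with bounded kernels, and the population SIGReg penalty averaged over all directions.

### 3.2 The Lower Bound

Given $\varepsilon$, call $X$ a *near-minimizer* of $F_G$ if $F_G(X)\le\inf F_G+\varepsilon^4$.

**Theorem 3.3.** *There are absolute constants $c,C>0$ such that the following holds. Let $0<\varepsilon<c$, let $d=\varepsilon^{-u}$ be an integer with $u\ge C$, and let*

$$
M\le d^{\,cu/\log^2u}.
$$

*For every negative-free objective $F$ of size $M$ and baseline at most $1/\varepsilon$, there is a graph $G$ with these properties.*

1. *There are an embedding $X^*$ in $\mathbb R^d$ and an offset $|\beta|\le d$ with $L_G(X^*)\le\varepsilon$. All the vectors $X_i^*$ have the same norm, which is at most $\sqrt d$.*
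2. *Some near-minimizer $X^\circ$ of $F_G$ has $\operatorname{adv}_G(X^\circ)\le\varepsilon$.*
3. *If $F$ is a regularized attraction, then every near-minimizer $X$ of $F_G$ has $L_G(X)\ge2\log2-\varepsilon$.*

For fixed $\varepsilon$, the bound on $M$ is $d^{\,\Theta(\log d/(\log\log d)^2)}$. It remains superpolynomial whenever $\varepsilon=d^{-o(1)}$. The dimension $d$ restricts only skip-gram, since the competing objective may use any space $\mathcal X$.

By part 1 and inequality (2), every near-minimizer of the skip-gram loss has advantage $1-O(\varepsilon)$. By part 2, the competing objective gives a nearly optimal value to an embedding with advantage at most $\varepsilon$. Part 3 addresses the substitution proposed by Liu et al. If the model and attraction are kept and only the repulsion is replaced, the loss at the optimum rises from almost zero to at least almost that of a constant predictor.

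The graph in Theorem 3.3 is weighted, but sparsity does not remove the obstruction.

**Corollary 3.4.** *Suppose that $\mathcal X$ and the parameter set are compact metric spaces, and that $\Phi,\Psi,\rho$ and the score are finite and jointly continuous. Then, for every sufficiently large $n$, the graph in Theorem 3.3 can be taken simple and unweighted, with $n$ nodes and $O(n)$ edges. The implied constant depends on $F$ and $\varepsilon$.*

## 4 Construction of the Hard Graphs

The construction uses integers $m,s,h,K$, whose values are given in Appendix A.1. For fixed $\varepsilon$, one should think of $h$ as constant, $s$ as order $\sqrt m$, and $K$ as a small power of $d$.

### 4.1 A Parity Graph That Skip-Gram Can Fit

A *label* is a pair $x=(v,w)\in\mathbb F_2^m\times\mathbb F_2^m$. For labels $x=(v,w)$ and $y=(v',w')$, put

$$
S(x,y)=\#\{l:\ v_l\ne v_l'\text{ and }w_l\ne w_l'\}.
$$

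This depends only on $x+y$, and its parity is $(v+v')^T(w+w')$.

A node consists of a *type* $a\in[K]$ and a label $x_{b,r}$ for each $b\in[K]\setminus\{a\}$ and $r\in[h]$. Let $V$ be the set of all such nodes. For nodes $(a,x)$ and $(b,y)$ of different types, we *compare* the labels $x_{b,r}$ and $y_{a,r}$, and write $S_r=S(x_{b,r},y_{a,r})$.

A pair is *regular* if its types differ and $|S_r-m/4|\le s$ for every $r$. Let $E$ be the set of regular pairs for which every $S_r$ is even. Let $p_0$ be uniform on $E$, and let $p_1$ be uniform on all regular pairs. Both distributions are symmetric. Both have uniform marginals, because $S(x,y)$ depends only on $x+y$. Define

$$
H_\eta=(V,\ (1-\eta)p_0+\eta p_1).
$$

**Proposition 4.1.** *For $0\le\eta\le\varepsilon^2$, the graph $H_\eta$ has an embedding as in part 1 of Theorem 3.3, with loss $O(\varepsilon^2\log^2(1/\varepsilon))$.*

The idea is that a polynomial of degree $2s$ computes parity on the regular range. Subtracting its square from a constant gives a low-rank score whose errors outside that range can only push the score down. Such errors cost nothing on negative pairs. The types let us realize this score with a single embedding matrix.

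### 4.2 Decoys with the Same Statistics

For each unordered pair of types $\{a,b\}$ and each $r\in[h]$, independently draw a *secret* $(\Theta,w_0)$. Here $w_0$ is uniform in $\mathbb F_2^m$, and $\Theta$ is an independent uniform alternating matrix, meaning that it is symmetric with zero diagonal.

Call a node $(a,x)$ *planted* if each label $x_{b,r}=(v,w)$ satisfies $w=\Theta v+w_0$ for the secret indexed by $(\{a,b\},r)$. For two planted nodes of different types, every $S_r$ is even, since $(v+v')^T\Theta(v+v')=0$.

Let $\theta$ be uniform on the planted nodes, and let $U$ be uniform on $V\times V$. Define a random measure on $E$ by

$$
\mu=\frac1{\alpha'}\,(\theta\otimes\theta)\big|_E,\qquad \alpha'=2^hU(E).
$$

**Proposition 4.2.** *For every $f:E\to\mathbb R$,*

$$
\mathbb E\,\mu(f)=p_0(f),\qquad \operatorname{Var}\mu(f)\le2^{4-m}\,p_0(f^2).
$$

Approximate agreement is not enough, because $\rho$ may be discontinuous in its first argument. We next make the agreement exact.

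Call a graph *$\delta$-flat* if its pair distribution is within total variation $\delta$ of $\theta'\otimes\theta'$ for some distribution $\theta'$. Its distributions $p$ and $q$ are then within $3\delta$ of each other, so all its embeddings have advantage at most $3\delta$. From now on, $\delta=5\varepsilon^8$.

**Proposition 4.3.** *Let $\phi:E\to\mathbb R^M$ be arbitrary, and let $\psi$ map $E$ into the unit ball of a Hilbert space. There is a symmetric probability distribution $\nu$ on $E$ such that $(V,\nu)$ is $\delta$-flat and*

$$
\nu(\phi)=p_0(\phi),\qquad \|\nu(\psi)-p_0(\psi)\|\le7\varepsilon^8/M.
$$

We call $(V,\nu)$ a *decoy*.

### 4.3 Combining the Graph with Decoys

Write $G\times G'$ for the graph on the product of the node sets with pair distribution $p\otimes p'$. The hard graph is $H_\eta\times W$ for a suitable flat graph $W$.

Proposition 4.3 shows that whatever the objective gains from the parity factor, it can also gain from one more decoy. Since the objective is nonnegative and has bounded baseline, it cannot keep gaining from further decoys. We choose $W$ at a point where the gain is negligible. Ignoring the parity factor is then nearly optimal, which gives part 2.

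For part 3, we take $\eta>0$. An embedding with good skip-gram loss must pay extra attraction loss on the noise pairs drawn from $p_1$. A decoy reproduces its statistics without that cost, so the embedding cannot be optimal.

## 5 Discussion

**How many statistics suffice.** The size restriction in Theorem 3.3 cannot be removed.

**Proposition 5.1.** *There is a regularized attraction of size $(6d/\varepsilon)^d$ and baseline at most $2\log2$ whose near-minimizers have $L_G\le4\varepsilon$ on every graph satisfying part 1 of Theorem 3.3.*

The necessary size therefore lies between quasi-polynomial and exponential in $d$. Negative sampling has polynomial cost in comparison: on any $n$-node graph, $n\cdot\operatorname{poly}(d)$ sampled pairs estimate the loss uniformly over these bounded embeddings (Appendix A.7).

**A connection to matrix rigidity.** Better low-rank approximations of Hadamard matrices would give stronger lower bounds.

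**Proposition 5.2.** *For each $\varepsilon<c$ there are $\kappa_\varepsilon,C_\varepsilon>0$ with the following property. Suppose that changing at most a $\kappa_\varepsilon$ fraction of the entries of the Walsh–Hadamard matrix of order $4^m$ gives real rank $r_0$. Then, for every negative-free objective of size $M\le2^{m/6}/C_\varepsilon$ and baseline at most $1/\varepsilon$, some graph satisfies part 2 of Theorem 3.3 and has source and context embeddings of dimension at most $C_\varepsilon r_0^2$ with loss at most $\varepsilon$.*

Suppose that objectives of size $\exp(\operatorname{polylog}d)$ and bounded baseline avoided part 2 on all graphs with good $d$-dimensional source and context embeddings, for one small fixed $\varepsilon$. The Walsh–Hadamard matrix of order $N$ would then need $\Omega(N^2)$ changes to reach rank $2^{(\log N)^{c'}}$, for some $c'>0$. This exceeds the rigidity sought by Razborov (see [1, 15]), and we know of no such bound.

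**Broader applicability.** The InfoNCE loss with $k$ negatives satisfies

$$
\log\Big(1+\sum_{j=1}^ke^{z_j^--z^+}\Big)\le\ell(z^+)+\sum_{j=1}^k\ell(-z_j^-),
$$

and it does not depend on $\beta$. Hence $X^*$ has InfoNCE loss at most $k\varepsilon$, using one encoder, unit vectors and a temperature. If $G$ is read as an augmentation graph, Theorem 3.3 also separates InfoNCE from all negative-free objectives of polynomial size.

**Limitations.**

- The hard graphs are large and artificial, and they depend on the objective. The theorem does not dispute the empirical gains reported in [12].
- Part 1 needs an offset or separate context vectors. The score $X_i^TX_j$ used in [12] always has $N_G\ge\log2$, because $\ell(-z)\ge\log2+z/2$ and $\mathbb E_qX_i^TX_j\ge0$. Parts 2 and 3 do cover that score.
- Part 3 concerns the skip-gram loss. It does not say that every exact minimizer has poor AUC.
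- We compare population objectives. We make no claim about which solutions gradient descent finds, about finite-batch effects, or about stop-gradient methods that do not minimize a fixed objective.

## 6 Conclusion

Dimension regularization reproduces quadratic repulsion exactly and approximates skip-gram repulsion near collapse. We have shown that this correspondence cannot become a general replacement of polynomial size, even with a different attraction and an unrestricted embedding space. Guarantees for small regularizers must therefore rely on further assumptions about the graph, the scores, or the training algorithm.

## A Proofs

### A.1 Parameters

Implied constants are absolute unless stated otherwise. We take $c$ sufficiently small and $C$ sufficiently large. Put $\tau=\log(1/\varepsilon)$, so that $\log d=\tau u$, and set

$$
h=\lceil2\log_2(1/\varepsilon)\rceil,\qquad m=4\Big\lceil\frac{10^{-6}\tau u^2}{\log^2u}\Big\rceil,\qquad s=\lceil\sqrt{6m\tau}\rceil,
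$$

$$
D=(em/s)^{4s},\qquad K=\lceil D^3\rceil,\qquad \gamma=\varepsilon^8/M.
$$

For large $C$ we have $m\ge400\tau$, $s\le0.014\,\tau u/\log u$, and $em/s\le u$. For small $c$ we have $\log M\le m/20$. It follows that

$$
s<m/4,\qquad \varepsilon^{-12}\le D\le d^{1/8},\qquad 2^m\ge576\,(M/\gamma)^3. \tag{3}
$$

Under $U$, given distinct types, each $S_r$ is binomial with parameters $m$ and $1/4$. Hoeffding's inequality gives

$$
U(\text{not regular})\le1/K+2he^{-2s^2/m}\le\varepsilon^{10}. \tag{4}
$$

The *skeleton* of a pair of nodes consists of their types and the first halves $v$ of all their labels. Call it *admissible* if the types differ and the first halves differ in each compared pair of labels. Let $\alpha$ be the fraction of skeletons that are admissible. Regular pairs have every $S_r>0$, so their skeletons are admissible. Hence $\alpha\ge1-\varepsilon^{10}$.

Let $E^+\supseteq E$ be the set of pairs with an admissible skeleton and every $S_r$ even. Given an admissible skeleton, the $h$ parities are independent and uniform, so $U(E^+)=\alpha2^{-h}$. Pairs in $E^+\setminus E$ are not regular, and $2^h\le2\varepsilon^{-2}$. Therefore

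$$
1-3\varepsilon^8\le\alpha'\le\alpha\le1. \tag{5}
$$

### A.2 Proof for Proposition 4.1

*Interpolation.* Let $f$ be the polynomial of degree at most $2s$ that equals $S\bmod2$ at the integers $S$ with $|S-m/4|\le s$. For $0\le S\le m$, Lagrange's formula gives

$$
|f(S)|\le\sum_{j=0}^{2s}\frac{m^{2s}}{j!\,(2s-j)!}=\frac{(2m)^{2s}}{(2s)!}\le\sqrt D.
$$

Put $A=2\tau$ and define $g$ on $\mathbb F_2^{2m}$ by $g(x+y)=-2A\,f(S(x,y))^2$. Then $-2AD\le g\le0$. Expand $g$ in characters:

$$
g(x+y)=g_0+\sum_{\chi\ne1}g_\chi\,\chi(x)\chi(y).
$$

Here $-2AD\le g_0\le0$, and Parseval's identity gives $\sum_\chi g_\chi^2\le(2AD)^2$.

The function $g$ is a polynomial of degree at most $4s$ in $m$ indicators, each depending on one block $(v_l,w_l)$. Its characters therefore involve at most $4s$ blocks. Their number is at most

$$
\sum_{j\le4s}\binom mj3^j\le\Big(\frac{3em}{4s}\Big)^{4s}\le D.
$$

*The embedding.* Use one coordinate for each triple $(\{a,b\},r,\chi)$ with $\chi\ne1$ and $g_\chi\ne0$. In this coordinate, give the node $(a,x)$ the value $\sqrt{|g_\chi|}\,\chi(x_{b,r})$, multiplied by $\operatorname{sign}(g_\chi)$ if $a<b$. Nodes whose type is outside $\{a,b\}$ receive zero. Set $\beta=-A-hg_0$.

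There are at most $K^2hD\le D^8\le d$ coordinates, and we pad with zeros. Every node has squared norm

$$
(K-1)h\sum_{\chi\ne1}|g_\chi|\le2AhD^{9/2}\le d.
$$

Also $|\beta|\le A+2ADh\le d$.

Nodes of different types $a,b$ share only the coordinates indexed by $\{a,b\}$. Their score is exactly

$$
z=A-2A\sum_{r=1}^hf(S_r)^2. \tag{6}
$$

Thus $z=A$ on $E$, and $-2Ah\le z\le-A$ on the other regular pairs. For all pairs of different types, $z\le A$.

*The loss.* We use $\ell(A)\le\varepsilon^2$ and $\ell(z)\le1+\max(-z,0)$. The attraction is at most $\varepsilon^2+\eta(1+2Ah)$.

Negative pairs have law $U$. By (4) and (6), pairs of different types contribute at most

$$
\varepsilon^2+(2^{-h}+\varepsilon^{10})(1+A).
$$

For a pair of the same type, $z\le A+|X_i^TX_j|$, and

$$
X_i^TX_j=\sum_{b,\,r,\,\chi\ne1}|g_\chi|\,\chi(x_{b,r})\chi(y_{b,r}).
$$

The products of characters in this sum are orthonormal under independent uniform labels. Its second moment is therefore at most $Kh(2AD)^2$. The types agree with probability $1/K$, so these pairs contribute at most

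$$
\frac{1+A+2AD\sqrt{Kh}}K=O\big(A\sqrt{h/D}\big)=O(\varepsilon^2).
$$

The total loss is $O(\varepsilon^2\tau^2)$. ∎

### A.3 Proof for Proposition 4.2

Let $\zeta$ denote all the secrets together. It is uniform in a vector space over $\mathbb F_2$. An admissible skeleton $\iota$ and a value of $\zeta$ determine a pair $e(\iota,\zeta)$ of planted nodes.

*The mean.* For fixed $\iota$, the second halves of the labels are linear functions of $\zeta$. A secret used by only one of the two nodes gives a uniform vector $\Theta v+w_0$. A secret used by both gives

$$
(w,\ w+w')=(\Theta v+w_0,\ \Theta\bar v),\qquad \bar v=v+v'\ne0.
$$

This is uniform on $\mathbb F_2^m\times\bar v^\perp$. Indeed, a change of basis reduces to the case where $\bar v$ is the first basis vector, and the first column of $\Theta$ is uniform subject to its first entry being zero.

Hence $e(\iota,\zeta)$ is uniform on $E^+$ when $\iota$ is a uniform admissible skeleton. Extend $f$ by zero to $E^+$, and put $f_\iota(\zeta)=f(e(\iota,\zeta))$ and $Y=\mathbb E_\iota f_\iota$. Then

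$$
\mu(f)=\frac\alpha{\alpha'}Y,\qquad \mathbb E_\zeta Y=\frac{\alpha'}\alpha p_0(f),\qquad \mathbb E_\iota\mathbb E_\zeta f_\iota^2=\frac{\alpha'}\alpha p_0(f^2). \tag{7}
$$

This proves the formula for the mean.

*Few skeletons reveal a given functional.* Say that $\iota$ *reveals* a linear functional of $\zeta$ if that functional is a linear combination of the bits in the second halves of $e(\iota,\zeta)$. The Fourier transform of $f_\iota$ is supported on the functionals that $\iota$ reveals. We claim that each nonzero functional is revealed with probability at most $5/(2^m-1)$.

Choose a secret on which the functional is nonzero. Write its restriction to that secret as

$$
\sum_{k<l}\Gamma_{kl}\Theta_{kl}+\xi^Tw_0,
$$

where $\Gamma$ is alternating and $(\Gamma,\xi)\ne0$.

Condition on the types. The pair evaluates this secret at no more than two first halves. Additional evaluations can only reveal more, so we may assume there are exactly two. Call them $v$ and $v+\bar v$, where $v$ is uniform and $\bar v$ is independent, uniform and nonzero.

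Write $x\wedge y=xy^T+yx^T$. This matrix vanishes when $x,y$ are linearly dependent, and otherwise has column space $\operatorname{span}(x,y)$. If the functional is revealed, then comparing coefficients of $w_0$ and $\Theta$ gives

$$
\Gamma=\xi\wedge v+\xi'\wedge\bar v\quad\text{for some }\xi'. \tag{8}
$$

If $\xi=0$, then $\Gamma\ne0$, and (8) forces $\Gamma$ to have a two-dimensional column space containing $\bar v$. This has probability at most $3/(2^m-1)$.

If $\xi\ne0$, fix $\bar v\ne\xi$ and suppose that $v_1$ and $v_2$ both satisfy (8). Then $\xi\wedge(v_1+v_2)=\xi''\wedge\bar v$ for some $\xi''$. If this matrix is zero, then $v_1+v_2\in\{0,\xi\}$. Otherwise its two-dimensional column space contains $\xi$, $\bar v$ and $v_1+v_2$. In both cases $v_1+v_2\in\operatorname{span}(\xi,\bar v)$, so at most four values of $v$ satisfy (8). The probability is thus at most $1/(2^m-1)+4/2^m$, which proves the claim.

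*The variance.* For a nonzero functional $\varphi$, the claim and Cauchy–Schwarz give

$$
\widehat Y(\varphi)^2\le\frac5{2^m-1}\,\mathbb E_\iota\widehat{f_\iota}(\varphi)^2.
$$

Sum over $\varphi\ne0$ and apply Parseval's identity, (7) and (5):

$$
\operatorname{Var}\mu(f)\le\frac\alpha{\alpha'}\cdot\frac5{2^m-1}\,p_0(f^2)\le2^{4-m}p_0(f^2).\qquad∎
$$

### A.4 Proof for Proposition 4.3

Symmetrizing $\phi$ and $\psi$ does not change their expectations under symmetric distributions, so assume that they are symmetric. Let $\mathcal F$ be the span of the centered coordinates $\phi_l-p_0(\phi_l)$, with the norm $p_0(|f|)$.

Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. It gives a basis $(f_l)$ of $\mathcal F$, with at most $M$ elements, such that

$$
p_0(|f_l|)=1,\qquad\text{and}\qquad |a_l|\le p_0(|f|)\ \text{ whenever }f=\sum_la_lf_l. \tag{9}
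$$

*Truncation.* Let $E'$ be the set of pairs in $E$ on which $|f_l|\le M/\gamma$ for every $l$. Markov's inequality gives $p_0(E\setminus E')\le\gamma$. Let $p'$ and $\mu'$ be the restrictions of $p_0$ and $\mu$ to $E'$, without renormalization. Then $p'(f_l^2)\le M/\gamma$.

Apply Proposition 4.2 to each $f_l\mathbf 1_{E'}$, to $\mathbf 1_{E'}$, and to the coordinates of $\psi\mathbf 1_{E'}$ in an orthonormal basis. The expectation of

$$
\sum_l|(\mu'-p')(f_l)|+|(\mu'-p')(1)|+\|(\mu'-p')(\psi)\| \tag{10}
$$

is at most $3\sqrt{2^{4-m}M^3/\gamma}$. By (3), this is at most $\gamma/2$. Fix secrets for which (10) is at most $\gamma/2$.

*Exact matching.* Take $f\in\mathcal F$ and put $f^*=\max_Ef$. Since $p_0(f)=0$, we have

$$
f^*\ge0,\qquad p_0(|f|)\le2f^*,\qquad p'(f)=-p_0(f\mathbf 1_{E\setminus E'})\ge-\gamma f^*.
$$

By (9) and the bound on (10), $|(\mu'-p')(f)|\le\gamma f^*$. Consequently,

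$$
-\frac{\mu'(f)}{2\gamma}\le\max_{e\in E}f(e)\qquad\text{for all }f\in\mathcal F.
$$

By the separating hyperplane theorem, the functional $-\mu'/(2\gamma)$ on $\mathcal F$ is a convex combination of point evaluations. So there is a probability distribution $\nu'$ on $E$ such that $\mu'+2\gamma\nu'$ vanishes on $\mathcal F$. The functions in $\mathcal F$ are symmetric, so we may symmetrize $\nu'$. Define

$$
Z=\mu'(1)+2\gamma,\qquad \nu=(\mu'+2\gamma\nu')/Z.
$$

Then $\nu$ is a symmetric probability distribution with $\nu(\phi)=p_0(\phi)$.

*The remaining bounds.* Since $1-\gamma\le p'(1)\le1$, the bound on (10) gives $1\le Z\le1+3\gamma$. It also gives

$$
\|Z\nu(\psi)-p_0(\psi)\|\le\gamma/2+\gamma+2\gamma.
$$

Hence $\|\nu(\psi)-p_0(\psi)\|\le7\gamma=7\varepsilon^8/M$.

Finally, both $\nu$ and $\theta\otimes\theta$ dominate the measure $\alpha'\mu'/Z$. Its mass is $\alpha'(1-2\gamma/Z)\ge1-3\varepsilon^8-2\gamma$. Their total variation distance is therefore at most $5\varepsilon^8=\delta$. ∎

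### A.5 Proof for Theorem 3.3

We use two facts about products. First, the product of a $\delta_1$-flat graph and a $\delta_2$-flat graph is $(\delta_1+\delta_2)$-flat. Second, an embedding of one factor extends to the product by ignoring the other factor, and this preserves $F$, $L$ and the advantage.

*Choosing $W$.* For integers $t\ge0$, define

$$
B_t=\inf\{F_W(X):\ W\text{ is }t\delta\text{-flat},\ X\text{ is an embedding of }W\}.
$$

The value $B_0$ is the baseline, so $1/\varepsilon\ge B_0\ge B_1\ge\dots\ge0$. Among the first $\lceil\varepsilon^{-6}\rceil$ differences, one is at most $\varepsilon^5$. Thus there is $t\le\varepsilon^{-6}$ with $B_t-B_{t+1}\le\varepsilon^5$.

Choose a $t\delta$-flat graph $W$ and an embedding $X^\circ$ with $F^\circ:=F_W(X^\circ)\le B_t+\varepsilon^5$. Then

$$
B_{t+1}\ge F^\circ-2\varepsilon^5,\qquad \operatorname{TV}(p_W,q_W)\le3t\delta\le15\varepsilon^2. \tag{11}
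$$

*The parity factor does not help.* Let $X$ be any embedding of $V\times V_W$, and hold its trained parameters fixed. Define

$$
\phi(i,j)=\mathbb E_{(i',j')\sim p_W}\,\Phi\big(X_{(i,i')},X_{(j,j')}\big),
$$

and define $\psi$ from $\Psi$ in the same way. Let $\nu$ be given by Proposition 4.3.

The graph $(V,\nu)\times W$ is $(t+1)\delta$-flat. On it, $X$ has the same $\Phi$-statistics as on $H_0\times W$, and its $\Psi$-statistic differs by at most $7\varepsilon^8/M$. Therefore

$$
F_{H_0\times W}(X)\ge F_{(V,\nu)\times W}(X)-7\varepsilon^8\ge B_{t+1}-7\varepsilon^8\ge F^\circ-3\varepsilon^5. \tag{12}
$$

By (4), the graph $H_1$ is itself $\delta$-flat. Hence also

$$
F_{H_1\times W}(X)\ge B_{t+1}\ge F^\circ-3\varepsilon^5. \tag{13}
$$

*Parts 1 and 2.* Let $G=H_\eta\times W$, where $\eta=\varepsilon^2$ if $F$ is a regularized attraction and $\eta=0$ otherwise. All the graphs $H_\eta\times W$ have the same node marginal. For a regularized attraction, the term $R$ is therefore independent of $\eta$, and

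$$
F_G(X)=(1-\eta)F_{H_0\times W}(X)+\eta F_{H_1\times W}(X). \tag{14}
$$

In either case, (12)–(14) give

$$
F_G(X)\ge F^\circ-3\varepsilon^5\qquad\text{for every }X. \tag{15}
$$

The extension of $X^\circ$ to $G$ has value $F^\circ$, so it is a near-minimizer. By (11), its advantage is at most $15\varepsilon^2$. This proves part 2. Extending the embedding of Proposition 4.1 to $G$ proves part 1.

*Part 3.* Suppose that $F_G(X)\le F^\circ+2\varepsilon^4$. This holds for every near-minimizer, because $\inf F_G\le F^\circ$. The common regularization term is then finite. By (14) and (12),

$$
\eta\big(P_{H_1\times W}(X)-P_G(X)\big)=(1-\eta)\big(F_G(X)-F_{H_0\times W}(X)\big)\le3\varepsilon^4.
$$

Since $\eta=\varepsilon^2$, it follows that

$$
L_G(X)\ge\mathbb E_{p_1\otimes p_W}\,\ell(z)+\mathbb E_{U\otimes q_W}\,\ell(-z)-3\varepsilon^2.
$$

By (4) and (11), the two distributions in this display are within total variation $16\varepsilon^2$. On their common part we use $\ell(z)+\ell(-z)\ge2\log2$, and elsewhere we use $\ell\ge0$. This gives

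$$
F_G(X)\le F^\circ+2\varepsilon^4\quad\Longrightarrow\quad L_G(X)\ge2\log2-26\varepsilon^2, \tag{16}
$$

which proves part 3. ∎

### A.6 Proof for Corollary 3.4

Take $G$ from Appendix A.5 and discard its nodes of weight zero. Divide $n$ new nodes into classes of sizes $n\pi_i+O(1)$, one for each node $i$ of $G$. Define a graph $\widehat G$ by drawing a positive pair of $G$ and then drawing an independent uniform member of each of the two classes.

Every embedding of $\widehat G$ has the same pair law as some embedding of $G\times J$. Here $J$ has the uniform distribution on all pairs from a set whose size is a common multiple of the class sizes. The graph $W\times J$ is still $t\delta$-flat, so the proofs of (15) and (16) apply with it in place of $W$. Both statements therefore hold on $\widehat G$.

Now draw $\Delta n$ independent positive pairs of $\widehat G$ and treat them as undirected edges. Fix $\omega>0$ and partition $\mathcal X$ into $Q$ cells of diameter at most $\omega$. There are $Q^n$ assignments of nodes to cells. For each assignment and each pair of cells, Hoeffding's inequality bounds the probability of a frequency error above $\omega$ by $2e^{-2\omega^2\Delta n}$.

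Choose an integer $\Delta\ge\omega^{-2}\log(2Q)$. With probability tending to one, all these frequency errors are at most $\omega$. The expected number of loops and repeated edges stays bounded as $n\to\infty$, so deleting them changes the pair distribution by $o(1)$ in probability.

For small $\omega$ and large $n$, the laws of $(X_i,X_j)$ on the sampled graph and on $\widehat G$ are thus close on every pair of cells, simultaneously for all $X$. To make their total discrepancy small, apply the same argument with frequency tolerance $\omega/Q^2$, increasing $\Delta$ by a factor $Q^4$. The laws are then within $O(\omega)$ in the Prokhorov metric, uniformly in $X$.

The objective $F$, and its skip-gram loss if it is a regularized attraction, are continuous functions of the pair law and the trained parameters. Their domain is compact, so they are uniformly continuous. We may therefore choose $\omega$ so that sampling changes each by at most $\varepsilon^5$, for all $X$.

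The embeddings $X^*$ and $X^\circ$ are constant on classes. By the law of large numbers, the loss of $X^*$ and the advantage of $X^\circ$ converge to their values on $G$. The slack in Proposition 4.1, (11), (15) and (16) now gives all three conclusions. ∎

### A.7 Proof for Proposition 5.1

Let $\mathcal X$ be the ball of radius $\sqrt d$ in $\mathbb R^d$, and restrict $\beta$ to $[-d,d]$. Take an $\varepsilon/(2\sqrt d)$-net of the ball that contains the origin and has at most $(5d/\varepsilon)^d$ points.

Let $R$ be the repulsion $N_G$ evaluated after rounding each vector to the net. It depends only on $\beta$ and the histogram of the rounded vectors. Hence $F=P+R$ has size at most $(6d/\varepsilon)^d$. The zero embedding with $\beta=0$ has value $2\log2$.

Rounding changes each dot product by at most $\varepsilon$, and $\ell$ is 1-Lipschitz. Thus $|F_G-L_G|\le\varepsilon$ everywhere. If part 1 of Theorem 3.3 holds, every near-minimizer has loss at most $3\varepsilon+\varepsilon^4\le4\varepsilon$. ∎

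The same net justifies the sampling claim in Section 5. After also rounding $\beta$, there are $\exp(O(nd\log(d/\varepsilon)))$ embeddings to consider, and each term of the loss is at most $2d+1$. By Hoeffding's inequality and a union bound, $O(nd^3\varepsilon^{-2}\log(d/\varepsilon))$ positive pairs and as many negative pairs give uniform error $O(\varepsilon)$ with high probability.

### A.8 Proof for Proposition 5.2

Keep $h$, $A$ and $\gamma$ as before. Set $K=\lceil2\varepsilon^{-10}\rceil$ and $\kappa_\varepsilon=\varepsilon^{10}/(4h)$. For large $C_\varepsilon$, the hypothesis $1\le M\le2^{m/6}/C_\varepsilon$ implies both the last inequality in (3) and $2^{-m}\le\kappa_\varepsilon$.

The matrix

$$
(-1)^{S(x,y)}=(-1)^{v^Tw}\,(-1)^{v'^Tw'}\,(-1)^{v^Tw'+w^Tv'}
$$

is the Walsh–Hadamard matrix of order $4^m$, up to row signs, column signs and a column permutation. Let $T$ be the corresponding approximation of rank $r_0$.

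For nodes of different types, let $T_r$ be the entry of $T$ at the $r$-th compared pair of labels, listing the smaller type first. Redefine a pair to be regular if its skeleton is admissible and $T_r=(-1)^{S_r}$ for every $r$. Define $E$ and $p_0$ from the regular pairs as before.

Regularity is symmetric, and it fails with probability at most $1/K+2h\kappa_\varepsilon\le\varepsilon^{10}$. So (5) holds. The proofs of Propositions 4.2 and 4.3 apply unchanged, and so does the proof of part 2 of Theorem 3.3 with $\eta=0$.

For the good embedding, use the score $z=A-\frac A2\sum_r(1-T_r)^2$ on pairs of different types, and $z=-A$ on pairs of the same type. Each of the $K^2$ blocks of the score matrix has rank at most $1+h(r_0+1)^2$. The matrix therefore factors into source and context vectors of dimension at most $C_\varepsilon r_0^2$.

This score equals $A$ on $E$, is at most $-A$ on the other regular pairs, and never exceeds $A$. The uniform distribution on $E^+$ has uniform marginals. By (5), the marginal of $p_0$ is thus at most twice the uniform distribution, so $q\le4U$. The loss is at most

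$$
2\varepsilon^2+4(2^{-h}+\varepsilon^{10})(1+A)\le\varepsilon.\qquad∎
$$
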